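# Exact Conversion of Full-Rank Quantum Channel Boxes by Supermaps and Heralded Superchannels via Interpolated Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel box is a finite list of quantum channels, one of which is supplied without its label. We determine how many uses of one box are needed to simulate many uses of another without error. All Choi operators are assumed positive definite, and the source channels pairwise distinct. The answer involves an infinite family of additive single-copy divergences, obtained by complex interpolation, which contains the mixed-order Rényi divergence of Li, Qiu and Zhang. For deterministic conversion by general supermaps, whose causal order may be indefinite, the optimal rate is the infimum of the ratios of these divergences. For heralded conversion by ordinary parallel superchannels, we obtain the exact trade-off between the rate and the exponent of the success probability. Neither adaptivity nor indefinite causal order improves this trade-off. Both results follow from a theorem that constructs exact positive solutions of linear constraints on tensor powers.

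## 1 Introduction

Many trace functionals of quantum information theory are interpolation norms. The sandwiched Rényi divergence is a well-known instance [1]. Another is the mixed-order divergence, which Li, Qiu and Zhang [2] found in the reliability functions of soft covering and privacy amplification:
$$D_2^{(\alpha)}(\rho\|\sigma)=\log\operatorname{Tr}\rho\,\sigma^{\frac{1-\alpha}{\alpha}}\rho\,\sigma^{-\frac1\alpha}=2\log\big\|\sigma^{-\frac1{2\alpha}}\rho\,\sigma^{-\frac{\alpha-1}{2\alpha}}\big\|_2 .$$
It interpolates between $\|\sigma^{-1/2}X\|_2$ and $\|X\sigma^{-1/2}\|_2$, so it weights the two sides of an operator independently. The last open problem of [2] asks for further functionals of this kind and for their operational meaning.

We let the left and right weights vary independently along the boundary of the interpolation domain, and we replace states by channels. Each boundary labeling $P$ gives divergences $D_{P,0},\dots,D_{P,d}$ of a box $x=(N_1,\dots,N_d)$ of channels. They govern the channel version of Blackwell's comparison problem: when can one procedure turn $N_i^{\otimes n}$ exactly into $M_i^{\otimes m}$ for every $i$?

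Let $x=(N_i)$ and $y=(M_i)$ have positive definite Choi operators, and let the $N_i$ be pairwise distinct. We prove the following.

1. **Divergences (Sect. 3).** Each $D_{P,j}$ is additive and does not increase under supermaps.
2. **Exact positive solutions (Sect. 4).** A single-copy criterion decides whether a class of linear equations on $n$ copies has a positive semidefinite solution of subexponential size (Theorem 5). The equations may involve overlapping subsystems, as they do for channels.
3. **Deterministic conversion (Sect. 5).** Under general supermaps the optimal rate is
$$\inf_{P,j}\frac{D_{P,j}(x)}{D_{P,j}(y)}.$$
If the source consists of states, this is the rate of exact channel simulation by an ordinary programmable processor.
4. **Heralded conversion (Sect. 6).** Under parallel superchannels, a rate $R$ and a success probability $e^{-nE}$ are jointly achievable, up to closure, exactly when
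$$R\,D_{P,i}(y)\le D_{P,i}(x)+w_PE\qquad\text{for all }P\text{ and }i\ge1 .$$
Here $w_P\in[0,1]$ is an explicit weight.

*Prior works.* For classical distributions, exact large-sample comparison was settled by Mu, Pomatto, Strack and Tamuz [3] for pairs, and in [4] for tuples. For quantum states, flat pairs were treated in [5] and classical sources in [6]. Haapasalo [7] decomposed additive divergences over an abstract spectrum. The recent preprint [8] is devoted to characterizing additive quantum Rényi divergences, and it also draws on interpolation of families and on Poletsky's theorem. We claim no priority for deterministic conversion between boxes of states, or for the use of these two tools in that setting.

Channel boxes were studied by Gour [9] and by Wang and Wilde [10]. They gave one-shot criteria, and [10] also treats conversion to and from a standard bit of distinguishability. One obstacle to a general rate formula is that even the channel relative entropy is not additive [11]. The geometric Rényi divergences are additive [12] and so give converse bounds. We know of no earlier formula for the exact rate between two general full-rank channel boxes.

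Section 2 fixes notation. Sections 3–6 prove the four results in turn, and Section 7 lists open questions. The published results that we use are stated in the Appendix.

## 2 Preliminaries

### 2.1 Basic Notation

Hilbert spaces are finite-dimensional and logarithms are natural. We write $\succeq$ for the semidefinite order and $\langle X,Y\rangle=\operatorname{Tr}XY^T$. Integrals over the unit circle use normalized arc length.

A channel $A\to B$ is identified with its Choi operator $S\succeq0$, which satisfies $\operatorname{Tr}_BS=1_A$. States are the channels with trivial $A$. Fix $d\ge2$. A *box* is a $d$-tuple of channels $A\to B$ with positive definite Choi operators. Tensor products of boxes are taken entrywise.

A *supermap* with $n$ slots is a completely positive map on Choi operators that sends every product $S_1\otimes\cdots\otimes S_n$ of channels to a channel. This class contains the parallel circuits, the adaptive circuits, and the processes without definite causal order [13]. A *subnormalized* supermap sends such products to trace-nonincreasing maps.

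### 2.2 Sections

Following Jenčová [14], we describe normalization constraints by sections of the positive cone. Let $\mathcal S$ be the set of positive semidefinite points of a real affine space of Hermitian operators, and put
$$\mathcal S^\dagger=\{T\succeq0:\langle S,T\rangle=1\text{ for all }S\in\mathcal S\}.$$
We call $\mathcal S$ a *section* if both $\mathcal S$ and $\mathcal S^\dagger$ contain positive definite operators. Then $\mathcal S$ is compact and $\mathcal S^\dagger$ is a section. The channels $A\to B$ form a section, with dual $\{\xi\otimes1_B:\xi\text{ a state}\}$. A single positive definite operator also forms a section.

Write $\operatorname{aff}$ for the complex affine hull. Positive definite points of a section are relatively interior. Hence $\operatorname{aff}\mathcal S^\dagger$ consists of all $Y$ with $\langle S,Y\rangle=1$ on $\mathcal S$. For two sections, the set
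$$B(\mathcal S,\mathcal S')=\{S^{1/2}US'^{1/2}:S\in\mathcal S,\ S'\in\mathcal S',\ \|U\|\le1\}$$
consists of the $X$ with $\begin{pmatrix}S&X\\X^*&S'\end{pmatrix}\succeq0$ for some $S\in\mathcal S$, $S'\in\mathcal S'$. It is the unit ball of a norm. By the Cauchy–Schwarz inequality, a positive functional $\varphi$ satisfies
$$|\varphi(S^{1/2}US'^{1/2})|^2\le\varphi(S)\varphi(S').\tag{1}$$

**Lemma 1.** *The polar of $B(\mathcal S,\mathcal S')$ is $B(\mathcal S^\dagger,\mathcal S'^\dagger)$.*

*Proof.* Let $X\in B(\mathcal S,\mathcal S')$ and $Y\in B(\mathcal S^\dagger,\mathcal S'^\dagger)$. Pairing their block matrices gives $2+2\operatorname{Re}\langle X,Y\rangle\ge0$. Rotating the phase of $X$ gives $|\langle X,Y\rangle|\le1$.

Conversely, let $Y$ be in the polar. Let $\nu,\nu'$ be the linear functionals on the real spans of $\mathcal S,\mathcal S'$ that equal one on these sections. Consider Hermitian block matrices whose diagonal blocks lie in these spans. The functional $\nu(S)+\nu'(S')+2\operatorname{Re}\langle X,Y\rangle$ is nonnegative on the positive ones, and some of them are positive definite. By Krein's extension theorem it is represented by a positive block matrix. That matrix has corner $Y$ and diagonal blocks in $\mathcal S^\dagger$ and $\mathcal S'^\dagger$. ∎

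## 3 Interpolated Rényi Divergences of Channels

A *labeling* is a map $P=(P_1,P_2)$ from the unit circle to $\{0,\dots,d\}^2$ that is constant on each of finitely many arcs. Its weight $w_P$ is the average of the measures of $\{P_1=0\}$ and $\{P_2=0\}$.

Let $\mathbf S=(\mathcal S_0,\dots,\mathcal S_d)$ be sections. A *$P$-disc* for $\mathbf S$ is a bounded analytic function $X$ on the unit disc with $X(\zeta)\in B(\mathcal S_{P_1(\zeta)},\mathcal S_{P_2(\zeta)})$ almost everywhere on the circle. Define
$$D_{P,j}(\mathbf S)=-\log\sup\{\lambda>0:\ X(0)\in\lambda\operatorname{aff}\mathcal S_j\text{ for some }P\text{-disc }X\}.\tag{2}$$
For a box $x=(N_i)$, we define $D_{P,j}(x)$ by taking $\mathcal S_0(x)$ to be all channels $A\to B$ and $\mathcal S_i(x)=\{N_i\}$. We write $x^\dagger$ for the tuple of dual sections.

**Proposition 2 (Duality).** $D_{P,j}(x^\dagger)=-D_{P,j}(x)$.

*Proof.* By (2), $e^{D_{P,j}(x)}$ is the distance from $0$ to $\operatorname{aff}\mathcal S_j$ in the interpolation norm of Lemma A.1. By that lemma and Lemma 1, the norm attached to $x^\dagger$ is its dual. By the Hahn–Banach theorem, the distance is the reciprocal of the least dual norm of a functional equal to one on $\mathcal S_j$. These functionals form $\operatorname{aff}\mathcal S_j^\dagger$. ∎

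**Proposition 3 (Additivity).** $D_{P,j}(x\otimes x')=D_{P,j}(x)+D_{P,j}(x')$.

*Proof.* The tensor product of $P$-discs for $x$ and $x'$ is a $P$-disc for $x\otimes x'$. This gives "$\le$". The same holds for the dual sections, and Proposition 2 turns that inequality into "$\ge$". ∎

**Proposition 4 (Data processing).** *Let $x_a=(N_i^{(a)})$, $1\le a\le n$, and $y=(M_i)$ be boxes. Let $\Phi$ be a subnormalized supermap with $\Phi(\bigotimes_aN_i^{(a)})=pM_i$ for all $i$, where $p>0$. Then for $j\ge1$,*
$$D_{P,j}(y)\le\sum_aD_{P,j}(x_a)-w_P\log p .$$
*If $\Phi$ is a supermap, so that $p=1$, this also holds for $j=0$.*

*Proof.* Take $P$-discs $X_a$ for $x_a$ and $Y$ for $y^\dagger$, with parameters $\lambda_a$ and $\mu$ in (2). Put $g=\langle\Phi(\bigotimes_aX_a),Y\rangle$. By multilinearity, $g(0)=p\mu\prod_a\lambda_a$.

On the circle, (1) gives $|g|^2\le c_{P_1}c_{P_2}$, where $c_0=1$ and $c_i=p$ for $i\ge1$. Since $\log|g|$ is subharmonic, $\log g(0)\le(1-w_P)\log p$. Optimize over the discs and apply Proposition 2. ∎

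Taking $y$ one-dimensional shows that $D_{P,j}\ge0$.

*Remark.* Let $x=(\rho,\sigma)$ consist of states. The labels $(2,0)$ and $(0,2)$ give the norms $\|\sigma^{-1/2}X\|_2$ and $\|X\sigma^{-1/2}\|_2$. Put the first on an arc of measure $1/\alpha$ and the second elsewhere. Let $u$ be analytic, with $u(0)=1/\alpha$ and with $\operatorname{Re}u$ equal on the circle to the indicator of that arc. Then $X\mapsto\sigma^{-u/2}X\sigma^{-(1-u)/2}$ turns both norms into $\|\cdot\|_2$. Hence $2D_{P,1}(x)=D_2^{(\alpha)}(\rho\|\sigma)$.

For channels, $P\equiv(2,2)$ makes $D_{P,1}$ the max-relative entropy, and $P\equiv(1,2)$ gives
$$D_{P,0}(x)=-\log\min_{\operatorname{Tr}K=1}\|N_1^{1/2}(K\otimes1_B)N_2^{1/2}\|_1 .$$
The "input" $K$ here need not be Hermitian.

## 4 Mathematical Tools and Novel Estimates

### 4.1 Positive Polynomials

We identify a permutation-invariant operator $p$ on $H^{\otimes n}$ with the homogeneous polynomial $p(Z)=\operatorname{Tr}pZ^{\otimes n}$. "Hermitian" and "$\succeq$" always refer to the operator. The identity operator is the polynomial $\operatorname{Tr}^n$. A product of polynomials is a symmetrized tensor product, so products preserve positivity. Composition with a completely positive map does too.

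Let $\mathcal G$ be a finite union of sections $\mathcal G_j$. Let $\gamma_{jk}$ be the norm with unit ball $B(\mathcal G_j,\mathcal G_k)$, let $B(\mathcal G)$ be the union of these balls, and put $\gamma=\min\gamma_{jk}$. Define
$$\log\Psi_{\mathcal G}(Z)=\inf_f\int\log\gamma\circ f,$$
where $f$ is analytic near the closed unit disc and $f(0)=Z$.

The function $\Psi_{\mathcal G}$ is absolutely homogeneous and lies between a norm and $\gamma$. Its logarithm is plurisubharmonic by Lemma A.2. If $p\succeq0$ has degree $n$, then (1) and subharmonicity give
$$|p(Z)|\le\Psi_{\mathcal G}(Z)^n\sup_{\mathcal G}p .\tag{3}$$

**Theorem 5.** *Let $\mathcal G=\bigcup_j\mathcal G_j$, and let $I$ be a nonempty set of indices. Assume that the sections $\mathcal G_j$, $j\in I$, have a common positive definite point, and that their duals do too. Assume that $\Psi_{\mathcal G}\ge1$ on $\operatorname{aff}\mathcal G_j$ for every $j\in I$.*

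*Then for every $\varepsilon>0$ and all large $n$ there is $J\succeq0$ of degree $n$ such that*

- *(a) $J=1$ on $\mathcal G_j$ for $j\in I$;*
- *(b) $J\le e^{\varepsilon n}$ on $\mathcal G$;*
- *(c) $J\succeq e^{-\varepsilon n}J'$ for every $J'\succeq0$ of degree $n$ with $J'\le1$ on $\mathcal G$.*

By (3), the condition on $\Psi_{\mathcal G}$ is also necessary.

The rest of this section proves the theorem. We first solve (a) without positivity, then solve it approximately with positivity, and finally remove the error. The last two steps use low-degree approximations whose loss at a single scale would be too large. We therefore divide the copies into $r$ groups and work at scale $t_a=2^{-a}t$ in group $a$. The loss per copy then falls by a factor $r$, because
$$\sum_{a:\,t_a<u}t_a\le\min\{2u,t\}.\tag{4}$$

After a congruence we may assume that $\operatorname{Tr}=1$ on $\mathcal R=\bigcup_{j\in I}\mathcal G_j$. Let $L$ be the union of the complex spans of these sections. The hypothesis now reads $\Psi_{\mathcal G}\ge|\operatorname{Tr}|$ on $L$. Let $G_*$ be the common positive definite point. For $0\le\delta<1/2$ put
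$$\Lambda Z=(1-\delta)Z+\delta(\operatorname{Tr}Z)G_*,\qquad |Z|_*=\|\Lambda^{-1}Z\|_1\ge\|Z\|_1 .$$
The channel $\Lambda$ maps $\mathcal R$ into $\mathcal R$ and $L$ into $L$.

The letter $C$ will denote constants that depend only on the sections. Each section is convex and has a positive definite point. So for every $G\in\mathcal G$ there is $G'\in\mathcal G$ with $\Lambda G\preceq(1+C\delta)G'$. Thus, for $p\succeq0$ of degree $n$,
$$\sup_{\mathcal G}p\circ\Lambda\le e^{C\delta n}\sup_{\mathcal G}p .\tag{5}$$

### 4.2 From Pointwise Bounds to Operator Bounds

**Lemma 6.** *To each finite union $\mathcal G$ of sections one can assign polynomials $\Theta_n^{\mathcal G}\succeq0$ of degree $n$, bounded by one on $\mathcal G$, with the following property. Let $\Xi$ be Hermitian on $\bigotimes_{a=1}^rH^{\otimes n_a}$ and invariant under permutations within each group. If $|\operatorname{Tr}\Xi\bigotimes_aZ_a^{\otimes n_a}|\le1$ for all $Z_a\in B(\mathcal G^{(a)})$, then*
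$$\pm\Xi\preceq\operatorname{poly}\Big(\sum_an_a\Big)\bigotimes_a\Theta_{n_a}^{\mathcal G^{(a)}} .$$
*For the section of all states, $\Theta_n\preceq\operatorname{Tr}^n$.*

*Proof.* Among the operators $G^{\otimes n}$, $G\in\mathcal G$, choose a basis $G_b^{\otimes n}$ of their real span that maximizes the absolute determinant. It has polynomially many elements. By Cramer's rule, every $G^{\otimes n}$ has coordinates in $[-1,1]$. So $\Gamma_n=\sum_bG_b^{\otimes n}$ dominates all of them.

Set $\Theta_n=\Gamma_n^{-1/2}\Omega_n\Gamma_n^{-1/2}$, with $\Omega_n$ from Lemma A.4. Then $\Theta_n(G)\le\operatorname{Tr}\Theta_n\Gamma_n=1$. For states, $\Gamma_n$ dominates $\Omega_n$ and commutes with it, so $\Theta_n\preceq1$.

Let $\Gamma=\bigotimes_a\Gamma_{n_a}$. Then $\Gamma=WW^*$, where $W$ is the row of square roots of the summands of $\Gamma$. Hence $\|\Gamma^{1/2}\Xi\Gamma^{1/2}\|_1=\|W^*\Xi W\|_1$. By the hypothesis and Lemma A.4(ii), each block of $W^*\Xi W$ has polynomially bounded trace norm. Apply Lemma A.4(i) to $|\Gamma^{1/2}\Xi\Gamma^{1/2}|$ and conjugate by $\Gamma^{-1/2}$. ∎

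**Lemma 7.** *Fix $r$, $\delta$, a finite union $\mathcal G$ of sections, and a finite union $L$ of subspaces closed under adjoints. Let $p$ be Hermitian of degree $n=r\nu+k$, with $|p(Z)|\le\Psi_{\mathcal G}(Z)^{r\nu}|Z|_*^k$ on $L$. Then some Hermitian $q$ of degree $n$ agrees with $p$ on $L$ and satisfies*
$$\pm q\circ\Lambda\preceq e^{o(n)}(\Theta_\nu^{\mathcal G}\circ\Lambda)^r\operatorname{Tr}^k ,$$
*uniformly in $p$.*

*Proof.* Polarize $p$ to a polynomial in $(Z_1,\dots,Z_r,Z')$ of multidegree $(\nu,\dots,\nu,k)$. Let $V$ be the algebraic set of tuples lying on a common line through $0$ in $L$. The domain $\mathcal O=\{\Psi_{\mathcal G}<1\}^r\times\{|\cdot|_*<1\}$ is pseudoconvex, and the polarization is bounded by one on $V\cap\mathcal O$.

Put $K=B(\mathcal G)^r\times\{|\cdot|_*\le1\}$ and fix $\beta<1$. Lemma A.3 extends the polarization from $V\cap\mathcal O$ to $\mathcal O$, with a bound $C_\beta$ on $\beta K$. Average over the phases of the variables to extract the component of multidegree $(\nu,\dots,\nu,k)$, and take its Hermitian part. The resulting polynomial $\Xi$ still agrees with the polarization on $V$, and $|\Xi|\le C_\beta\beta^{-n}$ on $K$.

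Apply Lemma 6 to $\Xi(Z_1,\dots,Z_r,\Lambda Z')$, using the section of states in the last group. Then substitute $Z_a=\Lambda Z$ and $Z'=Z$. This bounds $q(Z)=\Xi(Z,\dots,Z)$ as claimed, once $\beta\to1$ slowly with $n$. ∎

The extension step is the usual argument for lifting sections with subexponential loss; see [15].

### 4.3 An Approximate Positive Solution

The next lemma uses the small-error approximation of the OR function, whose degree was found in [16]. We also need its stability under nonunitary similarities.

**Lemma 8.** *Let $0<t<1$, let $n$ be large, and let $\Pi$ be a rank-one orthogonal projection. There is a permutation-invariant operator $\mathcal F$ on $n$ copies with the following property. For positive definite $Z$, write $\sigma=\|\log Z\|$ and $\mathbf Z=Z^{\otimes n}$. Then*
$$\|\mathbf Z^{1/2}\mathcal F\mathbf Z^{-1/2}\|\le3e^{7tn\sigma},$$
$$\|\mathbf Z^{1/2}(\mathcal F-\Pi^{\otimes n})\mathbf Z^{-1/2}\|\le4e^{-t^2n/2}\qquad\text{if }\sigma\le t/16 .$$

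*Proof.* Put $h=\lceil t^2n\rceil$. For $1\le l\le h$, take the rescaled Chebyshev polynomial $T_b(1-\beta u)$ with $b=\lceil\sqrt{n/l}\rceil$ and $\beta=(1-\cos\frac{\pi}{2b})/l\le2/n$. It equals one at $0$, vanishes at $l$, and is bounded by one on $[0,n]$.

Next write $u=n\sin^2\phi$ and $b=\lceil2\sqrt{n/h}\rceil$. The function $(\sin b\phi/(b\sin\phi))^2$ is a polynomial in $u$ of degree $b-1$. It equals one at $0$, is at most one on $[0,n]$, and is at most $1/4$ on $[h,n]$.

Let $f$ be the product of the $h$ Chebyshev factors and the $h$th power of this last polynomial. Then $\deg f\le6\sqrt{nh}\le7tn$, $f(0)=1$, and $|f|\le1$ on $[0,n]$. Moreover $|f(l)|\le e^{-t^2n}$ for $l=1,\dots,n$.

Let $\hat N$ be the sum of $1-\Pi$ over the $n$ copies, and set $\mathcal F=f(\hat N)$. Then $\|\mathcal F-\Pi^{\otimes n}\|\le e^{-t^2n}$.

Put $\Pi'=Z^{1/2}\Pi Z^{-1/2}$ and $\mu=\|2\Pi'-1\|\le e^\sigma$. The $2\times2$ normal form of $\Pi'$ gives $\|\Pi'\|=(\mu+\mu^{-1})/2\le\cosh\sigma$. It also shows that the numerical range of $2\Pi'-1$ is the filled ellipse with foci $\pm1$ and semiaxis sum $\mu$. The operator $\mathbf Z^{1/2}(1-2\hat N/n)\mathbf Z^{-1/2}$ is an average of copies of $2\Pi'-1$, so its numerical range lies in the same ellipse. Lemma A.5 gives the first bound.

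For the second, consider $\mathbf Z^{z/2}(\mathcal F-\Pi^{\otimes n})\mathbf Z^{-z/2}$. Its norm is at most $e^{-t^2n}$ on $\operatorname{Re}z=0$. On $\operatorname{Re}z=t/\sigma$ it is at most $3e^{7t^2n}+\cosh^nt\le4e^{7t^2n}$. The three-lines theorem bounds it at $z=1$ by $4e^{-t^2n(1-8\sigma/t)}$. ∎

**Proposition 9.** *Under the hypotheses of Theorem 5, for each $\varepsilon>0$ there is $c>0$ with the following property. For all large $n$ there is $F\succeq0$ of degree $n$ with $|F-1|\le e^{-cn}$ on $\mathcal R$ and $F\le e^{\varepsilon n}$ on $\mathcal G$.*

*Proof.* Write $\Theta_n=\Theta_n^{\mathcal G}$. Lemma 7, with $p=\operatorname{Tr}^n$, $r=1$ and $k=\delta=0$, shows that $\Theta_n\ge e^{-o(n)}$ on $\mathcal R$. Now fix a small $\delta>0$. The set $\Lambda\mathcal G$ is compact and consists of positive definite operators.

*Step 1: one point and one scale.* Fix $G\in\Lambda\mathcal R$. Put $\tilde Z=G^{-1/2}ZG^{-1/2}\otimes1$ on $H\otimes H$, and $\sigma(Z)=\|\log\tilde Z\|$. Purification gives a symmetric vector $v\in(H\otimes H)^{\otimes n}$ with $\langle v|\tilde Z^{\otimes n}|v\rangle=\Theta_n(Z)$. In particular $\|v\|^2\ge e^{-o(n)}$.

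The Haar average of $|\psi\rangle\langle\psi|^{\otimes n}$ is the normalized projection onto the symmetric subspace. So there are unit vectors $\psi_n$ with $|\langle\psi_n^{\otimes n}|v\rangle|\ge e^{-o(n)}$. For positive definite $Z\in\mathcal R$,
$$|\langle\psi_n^{\otimes n}|v\rangle|^2\le\langle\psi_n|\tilde Z^{-1}|\psi_n\rangle^n\,\Theta_n(Z).$$
Hence every limit point $\psi$ of the $\psi_n$ satisfies $\langle\psi|\tilde Z^{-1}|\psi\rangle\ge1$, with equality at $Z=G$. Differentiating at $G$ gives
$$\langle\psi|\tilde Z|\psi\rangle=1\quad\text{on every }\mathcal G_j\text{ with }j\in I\text{ and }G\in\mathcal G_j.\tag{6}$$

Therefore there are unitaries $U_n\to1$ such that $U_n\psi_n$ satisfies (6). Replace $\psi_n$ by $U_n\psi_n$, and replace $v$ by the multiple of $U_n^{\otimes n}v$ whose overlap with the new $\psi_n^{\otimes n}$ is one. Uniformly on $\Lambda\mathcal G$, we then have $\langle v|\tilde Z^{\otimes n}|v\rangle\le e^{o(n)}\Theta_n(Z)$.

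Apply Lemma 8 with $\Pi=|\psi_n\rangle\langle\psi_n|$, and put $F_t(Z)=\langle\mathcal Fv|\tilde Z^{\otimes n}|\mathcal Fv\rangle$. This is a positive polynomial. Let $t$ be so small that points of $\Lambda\mathcal R$ with $\sigma\le t/16$ lie in the sections appearing in (6). Then
$$|F_t-1|\le e^{-t^2n/3}\ \text{ on }\Lambda\mathcal R\cap\{\sigma\le t/16\},\qquad F_t\le e^{14tn\sigma+o(n)}\Theta_n\ \text{ on }\Lambda\mathcal G .\tag{7}$$

*Step 2: many scales.* Let $F_G=\prod_{a=1}^rF_{t_a}$, where the factors have degrees $n/r+O(1)$ that sum to $n$. This product is exponentially close to one on a neighborhood of $G$ in $\Lambda\mathcal R$.

At any point of $\Lambda\mathcal R$, the factors with $t_a\ge16\sigma$ are at most two. By (4) and (7), the remaining factors give
$$F_G\le e^{448n\sigma^2/r+o(n)}\quad\text{on }\Lambda\mathcal R .\tag{8}$$
For small $t$, (5) and (7) also give $F_G\le e^{C\delta n}$ on $\Lambda\mathcal G$.

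*Step 3: gluing.* Fix an informationally complete measurement on $H$. Let $\Delta(Z,G)$ be the $\ell_1$ distance between the outcome distributions of two states. On $\Lambda\mathcal R$ it dominates a constant multiple of $\sigma$. So we can choose $r$ such that (8) is at most $e^{\delta n\Delta^2/16+o(n)}$.

Let $F_G$ be exponentially close to one on $\Lambda\mathcal R\cap\{\Delta<2\varrho_G\}$. Cover $\Lambda\mathcal R$ by finitely many balls $\{\Delta(\cdot,G)<\varrho_G/2\}$. Measure $k$ further copies, where $\delta n\le k\le3\delta n$. Assign the outcome to the first center $G$ whose distribution is within $\varrho_G$ of the empirical distribution, if there is one. Let $\chi_G\succeq0$ be the corresponding effects. They satisfy $\sum_G\chi_G\preceq\operatorname{Tr}^k$.

The method of types and Pinsker's inequality give two bounds, uniformly for $Z\in\Lambda\mathcal R$. First, $\sum_G\chi_G(Z)$ is exponentially close to one. Second, $\chi_G(Z)\le\operatorname{poly}(k)e^{-k\Delta^2/8}$ whenever $\Delta\ge2\varrho_G$, and then $F_G(Z)\chi_G(Z)$ is exponentially small.

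Hence $F=(\sum_GF_G\chi_G)\circ\Lambda$ is exponentially close to one on $\mathcal R$, and it is at most $e^{C\delta n}$ on $\mathcal G$. Every large degree has the form $n+k$, and $\delta$ is arbitrary. ∎

### 4.4 Removing the Error

We will absorb the error into a small multiple of a power of $\Theta$. That power must then be compensated by a polynomial of low degree. We multiply by a power of the trace to control the nonreal points, as in Pólya's and Quillen's positivity theorems [17].

Fix $\delta>0$. For $0\preceq Q\preceq1$ put $a=\operatorname{Tr}Q\Lambda^{-1}Z$ and $b=\operatorname{Tr}Z-a$. Let $h(Z)$ be the largest modulus of a root of $w^2-2(a-b)w+(a+b)^2$, maximized over $Q$. The function $h$ is continuous, absolutely homogeneous, and positive away from $0$. Its logarithm is plurisubharmonic, being a continuous supremum of logarithms of spectral radii of analytic matrices.

On $\{\operatorname{Tr}=1\}$ put $s=\log h$. There the two roots are reciprocal, and
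$$\cosh s(Z)=\max_Q(|a|+|b|)\le|Z|_* .\tag{9}$$
Taking $Q$ of rank one shows that, for $s\le1$, the numerical range of $\Lambda^{-1}Z$ lies within $s$ of $[0,1]$. So if $Z\in\operatorname{aff}\mathcal G_j$ with $j\in I$, and $s(Z)$ is small in terms of $\delta$, then
$$\operatorname{Re}Z\in\mathcal G_j,\qquad\operatorname{Re}Z\succeq\delta G_*/2,\qquad\|\operatorname{Im}Z\|\le s(Z).\tag{10}$$

**Lemma 10.** *There is $c_0\in(0,1)$, depending on $\delta$, with the following property. Let $t>0$ be small, let $\nu$ be large, and let $\Theta\succeq0$ have degree $\nu$ with $\Theta\le1$ on $\mathcal R$. Then some Hermitian $\theta_t$ of degree $m=\lfloor t\nu\rfloor$ satisfies, on $\{\operatorname{Tr}=1\}$,*
$$|\theta_t|\le e^{t^2\nu+ms},\qquad\text{and}\qquad|\theta_t-\Theta|\le e^{-c_0t^2\nu}\ \text{ on }L\cap\{s\le c_0t\}.$$

*Proof.* Let $Z\in L$ have trace one and $s(Z)<\tau$, with $\tau$ small. By (10), $Z=G^{1/2}(1+iY)G^{1/2}$, where $G\in\mathcal R$ and $Y$ is Hermitian of norm $O(\tau/\delta)$. Since $\|1+iY\|^2=1+\|Y\|^2$, inequality (1) gives $|\Theta(Z)|\le e^{C_1\tau^2\nu}$. Here $C_1\ge1$ depends on $\delta$.

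Apply Lemma A.3 to the polynomial $e^{\tau\nu}\Theta$. Use the domain $\{h<1\}$, the algebraic set $L\cap\{\operatorname{Tr}=e^{-\tau}\}$, and the compact set $\{h\le e^{-\tau/4}\}$. Expand the extension into homogeneous polynomials $p_l$. For $\operatorname{Tr}Z=1$, Cauchy's estimate gives
$$|p_l(e^{-\tau}Z)|\le C_\tau\,e^{C_1\tau^2\nu+l(s(Z)-3\tau/4)} .$$

Let $\theta_t$ be the Hermitian part of $\sum_{l\le m}p_l(e^{-\tau}Z)(\operatorname{Tr}Z)^{m-l}$. On $L\cap\{s\le\tau/2\}$ the omitted tail is $O(e^{C_1\tau^2\nu-m\tau/4})$. Both claims follow with $\tau=t/(8C_1)$ and $c_0=1/(65C_1)$. ∎

**Proof of Theorem 5.** Fix a small $\varepsilon$ and take $\delta=\varepsilon$. Let $\mathcal G'$ be the union of $\mathcal R$ and the sections $e^{-\varepsilon}\mathcal G_j$, $j\notin I$. Write $\Psi'=\Psi_{\mathcal G'}$. Then $\Psi'\ge\Psi_{\mathcal G}\ge|\operatorname{Tr}|$ on $L$.

Fix an integer $r\ge24/(\delta c_0^2)$. For large $n$ put
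$$\nu=\lfloor(1-\delta)n/r\rfloor,\qquad k=n-r\nu\ge24\nu/c_0^2,\qquad\Theta=\Theta_\nu^{\mathcal G'} .$$
The scale $t\le\delta$ will be fixed in Step 2. The pointwise estimates in Steps 1 and 2 are on $L\cap\{\operatorname{Tr}=1\}$, unless another set is named.

*Step 1: compensating $\Theta^r$.* Let $\theta=\prod_{a=1}^r\theta_{t_a}$. Its degree $m$ is at most $t\nu$.

If $s\le c_0t_a$, then $|\theta_{t_a}|\le2\Psi'^\nu$ by Lemma 10 and (3). Otherwise $|\theta_{t_a}|\le e^{2t_a\nu s/c_0}$. Using (4) and $\log\cosh s\ge\frac13\min\{s,s^2\}$, we obtain
$$|\theta|\le2^r\Psi'^{r\nu}e^{4\nu c_0^{-2}\min\{s,s^2\}}\le2^r\Psi'^{r\nu}(\cosh s)^{k/2}.$$
For $s\le c_0t_r$, each factor of $\theta$ is exponentially close to $\Theta$. For $s>c_0t_r$, the number $(\cosh s)^{-k/2}$ is exponentially small. Together with (9), this gives $c_1>0$, depending on $t$, such that
$$|\theta-\Theta^r|\le e^{-c_1n}\Psi'^{r\nu}|Z|_*^k .\tag{11}$$

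Lemma 10, (9) and homogeneity also give $|\theta(Z)|\le e^{t^2\nu}(2|Z|_*)^m$ for all $Z$. Put $\eta=e^{-2t\nu}$ and $g=\operatorname{Tr}^m-\eta\theta$. By Lemma 6,
$$0\preceq g\circ\Lambda\preceq2\operatorname{Tr}^m,\qquad|g(Z)|\le2|Z|_*^m .$$

*Step 2: the residual.* Take $F$ of degree $r\nu-m$ from Proposition 9. It is at most two on $\mathcal G'$, so $|1-F|\le3\Psi'^{r\nu}$.

For $Z$ as in (10), restrict $1-F$ to the line through $\operatorname{Re}Z$ in the direction $\operatorname{Im}Z$. A real segment of fixed length around $\operatorname{Re}Z$ lies in $\mathcal R$, where $1-F$ is exponentially small. By Bernstein's inequality (Lemma A.5), it stays exponentially small for $s\le s_1$, where $s_1>0$ does not depend on $t$. For $s>s_1$, we have $|Z|_*^m\le(\cosh s_1)^{-k/2}|Z|_*^k$. Hence
$$|(1-F)g|\le e^{-c_2\nu}\Psi'^{r\nu}|Z|_*^k,\tag{12}$$
with $c_2>0$ independent of $t$. Now fix $t\le c_2/4$, so that $e^{-c_2\nu}\le\eta^2$.

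Set $J_0=(Fg+\eta\Theta^r)\operatorname{Tr}^k$ and $p=\operatorname{Tr}^n-J_0$. Where $\operatorname{Tr}=1$,
$$p=(1-F)g+\eta(\theta-\Theta^r),$$
and where $\operatorname{Tr}=0$ we have $p=0$. By (11), (12) and homogeneity, $|p|\le\eta e^{-c_3n}\Psi'^{r\nu}|Z|_*^k$ on all of $L$, for some $c_3>0$.

*Step 3: conclusion.* Write $T=(\Theta\circ\Lambda)^r\operatorname{Tr}^k$. Lemma 7 gives a Hermitian $q$ that equals $p$ on $L$ and satisfies $\pm q\circ\Lambda\preceq\eta T/2$. Put $J=(J_0+q)\circ\Lambda$. Then $J=\operatorname{Tr}^n$ on $L$, which is (a). Moreover,
$$\tfrac12\eta T\preceq J\preceq2(F\circ\Lambda)\operatorname{Tr}^{m+k}+2T .$$
So $J\succeq0$, and (5) gives $J\le e^{C\varepsilon n}$ on $\mathcal G$.

Let $J'$ be as in (c). By (3), $|J'(Z)|\le\Psi'(Z)^{r\nu}(C|Z|_*)^k$ for all $Z$. Lemma 7, applied with the whole space in place of $L$, gives $J'\circ\Lambda\preceq C^ke^{o(n)}T$. Since $\Lambda-(1-\delta)\operatorname{id}$ is completely positive, $J'\preceq(1-\delta)^{-n}J'\circ\Lambda$. Therefore $J'\preceq e^{C\varepsilon n}J$. Replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. ∎

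## 5 Conversion Rate under Supermaps

### 5.1 Problem Statement and Main Results

Let $x=(N_i)$ be a box of channels $A\to B$, and let $y=(M_i)$ be a box of channels $A'\to B'$. A rate $R$ is *achievable* if, for all large $n$, some $n$-slot supermap $\Phi$ satisfies
$$\Phi(N_i^{\otimes n})=M_i^{\otimes\lfloor Rn\rfloor}\qquad(i=1,\dots,d).$$
Let $R(x\to y)$ be the supremum of the achievable rates.

**Theorem 11.** *Let $x$ and $y$ have positive definite Choi operators, and let the $N_i$ be pairwise distinct. Then, under general supermaps,*
$$R(x\to y)=\inf\Big\{\frac{D_{P,j}(x)}{D_{P,j}(y)}:\ P\text{ a labeling},\ 0\le j\le d,\ D_{P,j}(y)>0\Big\},$$
*with $\inf\emptyset=\infty$.*

*Remark.* If $A$ is trivial, a supermap is a channel acting jointly on $n$ program states and on the inputs to be processed. In this case the theorem involves no indefinite causal order.

Call a real function $D$ on boxes *admissible* if $\sum_aD(x_a)\ge\sum_bD(y_b)$ whenever a supermap with slots $x_1,\dots,x_n$ produces $y_1\otimes\cdots\otimes y_m$. Each $D_{P,j}$ is admissible by Propositions 3 and 4.

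**Corollary 12.** *Every admissible function on full-rank boxes is a limit, pointwise on boxes, of nonnegative linear combinations of the $D_{P,j}$.*

### 5.2 Proofs

Let $\mathcal H_j$ be the set of positive semidefinite operators in the affine hull of
$$\{S\otimes T:S\in\mathcal S_j(x),\ T\in\mathcal S_j(y)^\dagger\}.$$
Its dual contains every $T\otimes S$ with $T\in\mathcal S_j(x)^\dagger$ and $S\in\mathcal S_j(y)$. In particular $\mathcal H_j$ is a section.

A polynomial $J\succeq0$ of degree $n$ defines a completely positive map by $\langle\Phi_J(X),Y\rangle=\operatorname{Tr}J(X\otimes Y)$. By polarization, we have two implications.

- If $J=1$ on $\mathcal H_0$, then $\Phi_J$ is a supermap.
- If $J=1$ on $\mathcal H_i$, then $\Phi_J(N_i^{\otimes n})=M_i^{\otimes n}$.

We introduce a parameter $E\ge0$, which is needed in Section 6. Put $\mathcal G_0=e^{-E}\mathcal H_0$, and $\mathcal G_i=\mathcal H_i$ for $i\ge1$.

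**Proposition 13.** *Let $j\ge1$, or let $j=0$ and $E=0$. If $D_{P,j}(y)\le D_{P,j}(x)+w_PE$ for every $P$, then $\Psi_{\mathcal G}\ge1$ on $\operatorname{aff}\mathcal G_j$.*

*Proof.* Let $f$ be analytic near the closed disc, with $f(0)\in\operatorname{aff}\mathcal G_j$. Dividing $f$ by a factor $1-\zeta/\zeta_0$ with $|\zeta_0|=1$ changes neither $f(0)$ nor $\int\log\gamma\circ f$. So we may assume that $f$ has no zero on the circle. By uniform continuity, for each $\varepsilon>0$ there is a labeling $P$ with
$$\int\log\gamma_{P(\zeta)}(f(\zeta))\le\int\log\gamma\circ f+\varepsilon .$$

Take $P$-discs $X$ for $x^\dagger$ and $Y$ for $y$, with parameters $\lambda$ and $\mu$ in (2). The analytic function $g=\langle f,X\otimes Y\rangle$ has $g(0)=\lambda\mu$. On the circle, $X\otimes Y\in B(\mathcal H_{P_1}^\dagger,\mathcal H_{P_2}^\dagger)$. By Lemma 1, $|g|\le\gamma_P(f)$ there, with an extra factor $e^{-E/2}$ for each label equal to zero. Subharmonicity gives
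$$\log\lambda\mu\le\int\log\gamma\circ f+\varepsilon-w_PE .$$
By Proposition 2, the supremum of the left side is $D_{P,j}(x)-D_{P,j}(y)\ge-w_PE$. Hence $\int\log\gamma\circ f\ge-\varepsilon$. ∎

The next lemma combines maps that each work for one hypothesis.

**Lemma 14.** *Let the $N_i$ be pairwise distinct. Let $\Phi_1,\dots,\Phi_d$ be completely positive maps with $\Phi_i(N_i^{\otimes n})=M_i^{\otimes n}$. Assume that $e^{2\varepsilon n}\Phi_i-\Phi_l$ is completely positive for all $i,l$. For large $n$, there is a measurement on $O(\varepsilon n)$ further uses of $x$, with outcome $a$, and there are completely positive maps $\Phi'_a$, such that applying $\Phi'_a$ on outcome $a$ yields exactly $M_i^{\otimes n}$ for every $i$.*

*Each $\Phi'_a$ is an affine combination of the $\Phi_i$, with coefficients of modulus at most two. The implied constant depends only on $x$.*

*Proof.* Perform tomography on $k$ normalized Choi states and guess the index. The matrix $W_{ia}=\Pr(a\mid i)$ is stochastic, and $\|W-1\|\le e^{-ck}$ for large $k$, where $c>0$ depends only on $x$.

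Take $k=\lceil3\varepsilon n/c\rceil$ and $\Phi'_a=\sum_i(W^{-1})_{ai}\Phi_i$. The rows of $W^{-1}$ sum to one, and its off-diagonal entries are $O(e^{-3\varepsilon n})$. So $\Phi'_a$ is completely positive. Finally, $\sum_aW_{ia}\Phi'_a=\Phi_i$. ∎

**Proof of Theorem 11.** The upper bound follows from Propositions 3 and 4.

For the lower bound, let $a/b$ be a positive rational number below the infimum. Replacing $x,y$ by $x^{\otimes b},y^{\otimes a}$ and using Proposition 3, we may assume that $D_{P,j}(x)\ge D_{P,j}(y)$ for all $P$ and $j$. It remains to show that $R(x\to y)\ge1$.

Take $E=0$ and fix $i\ge1$. Let $T$ and $T'$ be positive definite points of $\mathcal S_0(x)^\dagger$ and $\mathcal S_0(y)^\dagger$. Then $N_i\otimes T'$ lies in $\mathcal G_0\cap\mathcal G_i$, and $T\otimes M_i$ lies in $\mathcal G_0^\dagger\cap\mathcal G_i^\dagger$. By Proposition 13, Theorem 5 applies with $I=\{0,i\}$. It gives a supermap $\Phi_i$ that is exact for hypothesis $i$.

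Parts (b) and (c) of Theorem 5 give the domination required by Lemma 14. The maps $\Phi_a'$ are completely positive affine combinations of supermaps, so they are supermaps. Thus $n+O(\varepsilon n)$ uses of $x$ yield $n$ uses of $y$. Surplus uses and outputs can be discarded, and $\varepsilon$ is arbitrary. ∎

**Proof of Corollary 12.** Let $x_1,\dots,x_q$ be boxes. We may assume that the channels of $x_1$ are pairwise distinct. Suppose that $(D(x_a))_a$ lies outside the closed convex cone generated by the vectors $(D_{P,j}(x_a))_a$. Then some $c\in\mathbb R^q$ satisfies
$$\sum_ac_aD_{P,j}(x_a)\ge0\ \text{ for all }P,j,\qquad\sum_ac_aD(x_a)<0 .$$
Since $D_{P,j}\ge0$, we can increase $c$ slightly to a rational vector and then clear denominators. Write $c=c^+-c^-$, where $c^\pm$ have positive integer entries.

By Theorem 11, $\bigotimes_ax_a^{\otimes c_a^+}$ converts to $\bigotimes_ax_a^{\otimes c_a^-}$ at every rate below one. Admissibility gives $\sum_ac_aD(x_a)\ge0$, a contradiction. ∎

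## 6 Success Exponent under Superchannels

### 6.1 Problem Statement and Main Result

A *heralded parallel superchannel* preprocesses its input, applies the $n$ unknown channels in parallel, and then performs an instrument that reports success or failure. Its success branch is a completely positive map whose Choi operator $J$ satisfies
$$\operatorname{Tr}_{B'}J\preceq K\otimes1_B,\qquad K\succeq0,\qquad\operatorname{Tr}_AK=1_{A'} .\tag{13}$$
Here each system label stands for all of its copies. Conversely, every such map has a realization of this form [18].

A pair $(R,E)$ is *achievable* if, for all large $n$, there is such a map with
$$\Phi(N_i^{\otimes n})=p_nM_i^{\otimes\lfloor Rn\rfloor}\quad(i=1,\dots,d),\qquad p_n\ge e^{-nE}.$$
The success probability thus depends neither on $i$ nor on the input, and success gives the target exactly.

**Theorem 15.** *Let $x$ and $y$ have positive definite Choi operators, and let the $N_i$ be pairwise distinct. The closure of the set of achievable pairs consists of the $(R,E)\in[0,\infty)^2$ with*
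$$R\,D_{P,i}(y)\le D_{P,i}(x)+w_PE\qquad\text{for all labelings }P\text{ and all }1\le i\le d .$$
*The closure is unchanged if all subnormalized supermaps are allowed.*

### 6.2 Proof

The additional ingredient is a de Finetti reduction that restores causal order at polynomial cost.

**Lemma 16.** *If $J\succeq0$ has degree $n$ and $J\le1$ on $\mathcal H_0$, then $J/\operatorname{poly}(n)$ satisfies (13).*

*Proof.* The section $\mathcal H_0$ consists of the operators $Z\otimes1_{B'}$ with $Z\succeq0$ and $\operatorname{Tr}_BZ=1_A\otimes\xi$ for some state $\xi$ on $A'$. Put $T=\operatorname{Tr}_{B'}J$. By semidefinite duality, the least $\lambda$ for which $J/\lambda$ satisfies (13) is
$$\max\{\operatorname{Tr}TZ_n:\ Z_n\succeq0,\ \operatorname{Tr}_BZ_n=1_A\otimes\xi_n,\ \operatorname{Tr}\xi_n=1\}.$$
We may take $Z_n$ and $\xi_n$ permutation invariant.

Let $w$ be a symmetric purification of $Z_n$, with purifying system $F$ for each copy. View $w$ as an operator $W$ from $(BF)^{\otimes n}$ to $(AA')^{\otimes n}$. Let $\Gamma=\sum_b\xi_b^{\otimes n}$ be the operator from the proof of Lemma 6 for the states of $A'$. By Lemma A.4(i),
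$$WW^*=1\otimes\xi_n\preceq\operatorname{poly}(n)\,1\otimes\Gamma .$$
Therefore $W=\sum_b(1\otimes\xi_b^{1/2})^{\otimes n}W_b$, where the operators $W_b=(1\otimes\xi_b^{1/2})^{\otimes n}(1\otimes\Gamma^{-1})W$ intertwine permutations and have polynomially bounded norms.

Pad the $W_b$ to square operators and apply Lemma A.4(iii). This writes $w$ as a linear combination, with polynomially bounded total weight, of $n$th tensor powers of the vectors corresponding to $(1\otimes\xi_b^{1/2})U$, where $\|U\|\le1$.

The marginal $Z$ of such a vector on $ABA'$ satisfies $\operatorname{Tr}_BZ\preceq1\otimes\xi_b$. So $Z\otimes1_{B'}$ is dominated by a point of $\mathcal H_0$, and $\operatorname{Tr}TZ^{\otimes n}\le1$. The triangle inequality gives $\|T^{1/2}w\|\le\operatorname{poly}(n)$. ∎

**Proof of Theorem 15.** Propositions 3 and 4 prove the converse for all subnormalized supermaps.

For achievability, it suffices to treat rational $R=a/b>0$. Replacing $x,y,E$ by $x^{\otimes b},y^{\otimes a},bE$, we may take $R=1$.

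For each $i\ge1$, Proposition 13 allows us to apply Theorem 5 with $I=\{i\}$. We obtain maps $\Phi_i$ that satisfy the hypotheses of Lemma 14, and whose polynomials are at most $e^{(E+\varepsilon)n}$ on $\mathcal H_0$.

By Lemma 16, $\sum_i\Phi_i$ satisfies (13) after division by $e^{(E+\varepsilon)n}\operatorname{poly}(n)$. Every $\Phi'_a$ from Lemma 14 is dominated by $2\sum_i\Phi_i$ in the completely positive order. Hence, for large $n$, all the maps $e^{-(E+2\varepsilon)n}\Phi'_a$ satisfy (13) with one common $K$.

The preprocessing can therefore be chosen without knowing $a$, and the tomography runs in parallel with the other uses. The resulting heralded parallel superchannel turns $n+O(\varepsilon n)$ uses of $x$ into $n$ uses of $y$, with success probability $e^{-(E+2\varepsilon)n}$. Let $\varepsilon\to0$. ∎

## 7 Conclusion and Discussion

Independent left and right weights, as in the mixed-order Rényi divergence, generate enough additive quantities to describe two exact conversion problems for full-rank channel boxes with distinct source channels. The divergences with $j\ge1$ determine heralded conversion by parallel superchannels. Together with those for $j=0$, they determine deterministic conversion by general supermaps.

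Three questions remain open here.

1. **Causal order in deterministic conversion.** When the source has a nontrivial input, Theorem 11 gives only an upper bound for deterministic parallel or adaptive circuits. We have not determined whether adaptive circuits attain it.
2. **Singular Choi operators.** The proof uses positive definiteness in (5) and (10). Boxes with unequal supports are not covered.
3. **Evaluation.** Each $D_{P,j}$ is a convex optimization over analytic functions with values in the single-copy matrix space. We have no bound on the number of arcs needed to approximate the rate to a given precision.

## Appendix A Auxiliary Lemmas

**Lemma A.1 (Interpolation of families [19]).** *Let $\|\cdot\|_\zeta$ be a measurable family of uniformly equivalent norms on $\mathbb C^q$, indexed by the unit circle. Define $\|v\|_0$ as the infimum of $\operatorname{ess\,sup}_\zeta\|X(\zeta)\|_\zeta$ over bounded analytic $X$ with $X(0)=v$. This is a norm. Its dual under the bilinear pairing is the norm obtained in the same way from the dual family.*

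**Lemma A.2 (Poletsky [20]).** *Let $\varphi:\mathbb C^q\to[-\infty,\infty)$ be upper semicontinuous. The infimum of $\int\varphi\circ f$, over $f$ analytic near the closed unit disc with $f(0)=Z$, is plurisubharmonic in $Z$ or identically $-\infty$.*

**Lemma A.3 (Bounded extension).** *Let $\mathcal O\subset\mathbb C^q$ be a pseudoconvex domain, $V$ an algebraic set, and $K\subset\mathcal O$ compact. There is a constant $C$ such that every polynomial $p$ agrees on $V\cap\mathcal O$ with a holomorphic function $\tilde p$ on $\mathcal O$ satisfying $\sup_K|\tilde p|\le C\sup_{V\cap\mathcal O}|p|$.*

Indeed, by Cartan's Theorem B, restriction to $V\cap\mathcal O$ is a surjection between Fréchet spaces of holomorphic functions [21]. The bound is the open mapping theorem.

**Lemma A.4 (Permutation symmetry).** *Let $\Omega_n=\int\xi^{\otimes n}d\xi$, where $d\xi$ is the Hilbert–Schmidt probability measure on states. It commutes with all permutation-invariant operators. Let $T$ act on $\bigotimes_{a=1}^rH^{\otimes n_a}$ and commute with permutations within each group. Up to factors polynomial in $\sum_an_a$:*

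- *(i) if $T\succeq0$, then $T$ is dominated by $(\operatorname{Tr}T)\bigotimes_a\Omega_{n_a}$;*
- *(ii) $\|T\|_1$ is at most $\max|\operatorname{Tr}T\bigotimes_aU_a^{\otimes n_a}|$, the maximum being over unitaries;*
- *(iii) $T$ lies in $\|T\|$ times the absolutely convex hull of the operators $\bigotimes_aU_a^{\otimes n_a}$.*

*Proof.* Part (i) is the postselection bound [22]: a purification of $T$ lies in the product of the symmetric subspaces.

For (ii), Schur–Weyl duality gives $T=\bigoplus_\lambda T_\lambda\otimes1_{m_\lambda}$, where $T_\lambda$ acts on an irreducible representation $\pi_\lambda$ of $U(H)^r$ of dimension $d_\lambda$. Write $\phi(U)$ for the trace in (ii). Schur orthogonality gives $m_\lambda T_\lambda=d_\lambda\int\phi(U)\pi_\lambda(U)^*dU$. Hence $\|T\|_1\le\sum_\lambda d_\lambda^2\max|\phi|$, and $\sum_\lambda d_\lambda^2$ is polynomial.

Part (iii) is the dual statement of (ii). ∎

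**Lemma A.5 (Bernstein; Crouzeix–Palencia [23]).** *A polynomial $f$ of degree $m$ with $|f|\le1$ on $[-1,1]$ satisfies $|f|\le\mu^m$ on the filled ellipse with foci $\pm1$ and semiaxis sum $\mu$. For every matrix $T$, the norm $\|f(T)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range of $T$.*
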